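# Driver Shift Lengths and the Limits of Automation in Ride-Sharing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a profit-maximizing platform that operates human-driven vehicles (HVs) and autonomous vehicles (AVs) in steady state on a network of equidistant locations. Wei, Pedarsani and Coogan observed that the platform may keep drivers even when AVs are cheaper, because a driver who quits need not be brought back. Their drivers are memoryless. We ask which shift-length distributions preserve this one-way advantage on every network. We allow any distribution with finite mean $T$, independent of the driver's route, and let dispatch depend on the time a driver has already worked. Let $\kappa$ be the largest constant such that an AV-only fleet that runs empty a fraction $\eta>0$ of the time is never optimal once the AV-to-driver cost ratio exceeds $T/(T+\kappa\eta)$. We prove that $\kappa>0$ if and only if the possible shift lengths have greatest common divisor one. We also prove that $\kappa\le1$, with equality for memoryless drivers. If rides may be divided freely between the fleets, then $\kappa\ge1-\rho$, where $\rho$ is the total rise of the probability mass function, and this is sharp for every $\rho$. A weaker bound holds under each of three priority rules. Next, at equal wages, one distribution is at least as profitable as another on every network if and only if the second is a randomly stopped sum of copies of the first. Lastly, on star-to-complete networks with equal populations and uniform willingness to pay, the distribution matters only through one explicit parameter.

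## I. Introduction

Riders rarely travel in balanced patterns, so ride-sharing vehicles accumulate at some locations and must return empty to others. An AV that stays in service has to make these return trips. A driver whose shift ends at such a location does not, and a new driver can start where vehicles are needed. This difference affects how cheap AVs must become before a platform stops hiring drivers.

Research on this effect starts from the spatial pricing model of Bimpikis, Candogan and Saban [1], in which a driver continues after each period with a fixed probability $\beta$. Wei, Pedarsani and Coogan [2], extending [3], added AVs that never leave. For star-to-complete networks they computed the AV costs at which the optimal fleet changes, and they attributed the survival of more expensive drivers to one-way service. Other mixed-fleet studies concentrate on strategic drivers [4], [5] or on market structure [6].

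In [1]–[3], a driver is as likely to quit after the first period as after the fortieth. Drivers who plan to work for a roughly fixed time behave differently. In this paper, we ask whether the one-way advantage comes from the fact that drivers leave or from the way in which they leave. We keep the network and cost model of [2] and allow an arbitrary shift-length distribution with finite mean.

Our findings are the following.

1. Drivers keep an advantage over every AV-only fleet that makes empty trips exactly when their shift lengths are aperiodic. In particular, a fixed shift of two or more periods gives no advantage on some network.
2. For a given mean, memoryless drivers have the best worst-case constant $\kappa$. Unimodal distributions with no large atom come close to it. When rides can be divided freely between the fleets, our bound is sharp.
3. At equal wages, comparison over all networks is a stopped-sum order. Shifts of four periods can always replace shifts of eight, but they cannot always replace shifts of six.
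4. In the star-to-complete setting of [2], every distribution acts through an effective value of $\beta$.

We know of no earlier treatment of general shift lengths in this model. Several tools are classical. Writing a workforce as past intakes weighted by a survivor function is standard in manpower planning [7]. The criterion for being a stopped sum is a discrete case of Rost's embedding theorem [8], and comparing two objects over all decision problems follows Blackwell [9]. We also use Kac's return-time formula [10] and a theorem of Kaluza [11].

Section II defines the model, and Section III collects properties of AV-only deployments. Section IV compares shift-length distributions. Sections V and VI bound $\kappa$ for flexible and priority assignments, respectively. Section VII treats star-to-complete networks, and Section VIII concludes.

## II. Problem Formulation

Time is discrete, and every trip, loaded or empty, takes one period. Waiting counts as an empty trip from a location to itself.

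### A. Model Definition

*Riders.* In each period, a mass $\theta_i$ of potential riders appears at location $i\in\{1,\dots,n\}$. A fraction $\alpha_{ij}$ of them wish to go to $j$, and $\mathbf A=[\alpha_{ij}]$ is row stochastic. Willingness to pay has distribution function $F$. Setting a price at $i$ amounts to choosing the served demand $d_i\in[0,\theta_i]$, which earns
$$R_i(d_i)=d_i\,F^{-1}(1-d_i/\theta_i).$$

**Assumption 1.** We have $n\ge2$, $\theta_i>0$ and $\alpha_{ii}=0$, and the graph of $\mathbf A$ is strongly connected. The function $F$ is continuous with support $[0,\bar p]$, and each $R_i$ is concave.

A *network* is a triple $(\mathbf A,\theta,F)$ satisfying Assumption 1.

*Human-driven vehicles.* A driver may enter at any location and works for $L\in\{1,2,\dots\}$ periods. The driver's *tenure* is the number of periods already worked.

**Assumption 2.** Shift lengths are identically distributed, have finite mean $T$, and are independent of the routes driven. The platform observes tenure but does not know $L$ in advance.

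Both assumptions hold throughout. We write
$$q_t=\mathbb P(L=t),\qquad S_t=\mathbb P(L>t),\qquad S(\zeta)=\sum_{t\ge0}S_t\zeta^t .$$
Thus $S_0=1$, $S(1)=T$ and $(1-\zeta)S(\zeta)=1-\mathbb E\,\zeta^L$. We call $L$ *aperiodic* if $\gcd\{t:q_t>0\}=1$. The *memoryless* drivers of [2] have $S_t=\beta^t$.

*Autonomous vehicles.* AVs never leave the network, and each costs $k>0$ per period.

*Platform.* The platform chooses demands, entries and empty trips. It pays drivers their outside wage, normalized to $1$ per period, so $k$ is the cost ratio of [2]. This is the reduced form analyzed in [2]. Paying the wage for each period on duty makes drivers indifferent about where they enter and where they are sent.

### B. Deployments and Assignments

A *driver plan* consists of nonnegative numbers $x_{i,t},h_{i,t},y_{ij,t}$, for $t\ge0$, such that
$$x_{i,t}=h_{i,t}+\sum_j y_{ij,t},\qquad x_{j,t+1}=\sum_i(\alpha_{ij}h_{i,t}+y_{ij,t}).\tag{1}$$
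These are the masses of tenure-$t$ drivers who would be present, serve rides and travel empty if nobody quit. The actual masses are $S_t$ times as large. With entry rate $\delta=\sum_i x_{i,0}$, the HV rides, empty trips and fleet size are
$$h_i=\sum_tS_th_{i,t},\qquad y_i=\sum_{t,j}S_ty_{ij,t},\qquad X=T\delta .\tag{2}$$
Equivalently, a plan records the expected flows of a random infinite itinerary, scaled by $\delta$. Each driver completes the first $L$ trips of that itinerary.

An *AV plan* consists of rides $a_i\ge0$ and empty trips $r_{ij}\ge0$ such that
$$z_i:=a_i+\sum_jr_{ij}=\sum_j(\alpha_{ji}a_j+r_{ji}).\tag{3}$$
We put $r_i=\sum_jr_{ij}$ and $Z=\sum_iz_i$.

A *deployment* is a pair of plans with $d=h+a\le\theta$. Its profit is
$$\sum_iR_i(d_i)-X-kZ .$$
It is *AV-only* if $X=0$ and *HV-only* if $Z=0$. The three priority assignments of [2] impose, at every location,
$$y_ia_i=0\ \ \text{(HV priority)},\qquad r_ih_i=0\ \ \text{(AV priority)},\qquad h_ir_i=a_iy_i\ \ \text{(weighted priority)}.$$
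*Flexible assignment* imposes no such constraint. A deployment is *optimal* if it maximizes profit among those that the assignment admits.

For memoryless drivers, summing (1) with weights $\beta^t$ gives the flow constraints of [2]. Conversely, decisions that ignore tenure realize every solution of those constraints. We do not use the equivalence of priority assignments asserted in [2].

### C. The One-Way Guarantee

The *empty fraction* of an AV-only deployment with $Z>0$ is $\eta=\sum_ir_i/Z$.

**Definition 1.** The *one-way guarantee* of $L$ is the infimum of
$$\frac{T(1-k)}{k\,\eta}$$
over all networks, all $k>0$ and all optimal AV-only deployments with $\eta>0$. It is denoted $\kappa(L)$ under flexible assignment, and $\kappa_{\rm pr}(L)$ under any one fixed priority assignment.

Thus an AV-only deployment with empty fraction $\eta>0$ can be optimal only if
$$k\le\frac{T}{T+\kappa\eta}.$$
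In words, a shift of expected length $T$ is worth at least $T+\kappa\eta$ periods of AV time.

## III. Properties of AV-Only Deployments

Given a vector $a\ge0$ of rides, call $j$ a *surplus* location if $(\mathbf A^{\top}a)_j>a_j$ and a *deficit* location if $(\mathbf A^{\top}a)_j<a_j$.

**Lemma 1.** *The smallest AV fleet that serves $a$ has size*
$$Z(a)=\sum_i\max\{a_i,(\mathbf A^{\top}a)_i\}=\max_{v\in[0,1]^n}\sum_ia_i\big(1+(\mathbf Av)_i-v_i\big).\tag{4}$$
*The maximizers are the vectors $v$ that equal $1$ at surplus locations and $0$ at deficit locations.*

*Proof.* By (3), $z_i\ge\max\{a_i,(\mathbf A^{\top}a)_i\}$. Total surplus equals total deficit, so sending surplus vehicles to deficit locations attains this bound. The last sum in (4) equals $\sum_ja_j+\sum_jv_j((\mathbf A^{\top}a)_j-a_j)$, which gives the other claims. ∎

The next lemma constructs networks on which drivers are not needed.

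**Lemma 2.** *Fix $\mathbf A$ as in Assumption 1, a cost $k>0$ and a positive vector $d^*$. Let $v$ be a maximizer in (4) for $a=d^*$, and put $m=k(\mathbf 1+\mathbf Av-v)$. Suppose that $m\cdot h\le X$ for every driver plan. Then there is a network with matrix $\mathbf A$, uniform $F$, $\theta_i\ge2d_i^*$ and $R_i'(d^*_i)=m_i$ on which serving $d^*$ with $Z(d^*)$ AVs is optimal under every assignment.*

*Proof.* We have $0\le m_i\le2k$. Let $F$ be uniform on $[0,\bar p]$ with $\bar p=3k$, and let $\theta_i=2d_i^*/(1-m_i/\bar p)$. Then $R_i(d)=\bar p\,d(1-d/\theta_i)$ and $R_i'(d_i^*)=m_i$.

By Lemma 1, $m\cdot a\le kZ$ for every AV plan. Hence the profit of any deployment is at most
$$\sum_i\big(R_i(d_i)-m_id_i\big)\le\sum_i\big(R_i(d_i^*)-m_id_i^*\big).$$
The proposed deployment attains this value because $m\cdot d^*=kZ(d^*)$. ∎

We now follow one vehicle in a smallest AV fleet. Fix a demand vector $d$ with total surplus $W>0$, and put
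$$z_j=\max\{d_j,(\mathbf A^{\top}d)_j\},\qquad Z=Z(d),\qquad \eta=\frac WZ,\qquad \nu_j=\frac{(d_j-(\mathbf A^{\top}d)_j)^+}{W}.$$
A vehicle at $j$ serves a ride with probability $d_j/z_j$. Otherwise it travels empty to a location drawn from $\nu$.

Its activities form a Markov chain $Q$ on $\Omega=\{i:d_i>0\}\cup\{*\}$. State $i$ means serving a ride from $i$, and state $*$ means traveling empty. The transitions are
$$Q(i,j)=\alpha_{ij}\frac{d_j}{z_j},\qquad Q(i,*)=\sum_{j:\,\alpha_{ij}>0}\alpha_{ij}\Big(1-\frac{d_j}{z_j}\Big),\qquad Q(*,j)=\nu_j,\qquad Q(*,*)=0 .$$
The distribution $\pi(i)=d_i/Z$, $\pi(*)=\eta$ is stationary. Indeed, the flow into $j$ is $(\mathbf A^{\top}d)_jd_j/z_j+W\nu_j=d_j$, and the flow into $*$ is $W$.

The transition matrix over one whole shift is
$$K=\sum_{t\ge1}q_tQ^t .$$
It commutes with $Q$ and preserves $\pi$. We write measures on $\Omega$ as row vectors and functions as column vectors.

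**Lemma 3.** *For every measure $o\ge0$ on $\Omega$, there is a driver plan with entry rate $o(\Omega)$ whose rides are $h_i=x(i)$, where $x=oS(Q)$ and $h_i=0$ for $i\notin\Omega$. Moreover,*
$$x(I-Q)=o(I-K).\tag{5}$$
*Consequently, $0\le\kappa_{\rm pr}(L)\le\kappa(L)$.*

*Proof.* Start drivers in activity $j$ at rate $o(j)$, and afterwards dispatch them by the rule above. The mass of tenure $t$ in each activity is then given by $S_t\,oQ^t$. Identity (5) follows from $S(Q)(I-Q)=I-K$.

Taking $o=Z\pi/T$ gives an HV-only deployment that serves $d$ with $X=Z$. Hence $k\le1$ whenever the AV-only deployment is optimal, and $\kappa_{\rm pr}\ge0$. An AV-only deployment that is optimal under flexible assignment is also optimal under each priority assignment, so $\kappa_{\rm pr}\le\kappa$. ∎

## IV. The Relation between Two Shift-Length Distributions

We first determine when one population of drivers can replace another at the same wage. Tildes mark the quantities of a second shift length $\tilde L$.

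Let $L_1,L_2,\dots$ be independent copies of $L$. We call $\tilde L$ a *stopped sum* of $L$ if it is distributed as $L_1+\dots+L_N$ for an almost surely finite $N\ge1$. The decision to stop may depend on the terms already seen and on independent randomness.

**Theorem 1.** *Fix any of the four assignments. The following are equivalent.*

1. *On every network and for every $k$, the supremum of profit with $L$ is at least that with $\tilde L$.*
2. *On every network and for every $k$, each AV-only deployment that is optimal with $L$ is also optimal with $\tilde L$.*
3. *The power series $\tilde S(\zeta)/S(\zeta)=\sum_te_t\zeta^t$ has nonnegative coefficients.*
4. *$\tilde L$ is a stopped sum of $L$.*

*Proof.* The profit of an AV-only deployment does not depend on shift lengths, so 1) implies 2).

*Step 1: 3) implies 1).* We have $\tilde S_u=\sum_{s+t=u}e_sS_t$, and summing over $u$ gives $\sum_se_s=\tilde T/T$. Given a plan for $\tilde L$, define
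$$h_{i,t}=\sum_se_s\tilde h_{i,s+t},$$
and define $x_{i,t}$ and $y_{ij,t}$ in the same way. These numbers are finite and nonnegative, and they satisfy (1). By (2), the new plan has the same $h_i$, $y_i$ and $X$ as the old one. Profit and all priority constraints are therefore unchanged.

*Step 2: If 3) fails, a periodic sequence separates the two distributions.* Suppose $e_\ell<0$. Write $1/S(\zeta)=\sum_t\gamma_t\zeta^t$ and $B=\sum_{t\le\ell}|\gamma_t|$. For $J>\ell$, let $f$ have period $n=2J$, with
$$f_t=\begin{cases}-\gamma_{\ell-t},&0\le t\le\ell,\\0,&\ell<t<J,\\-B,&J\le t<2J.\end{cases}$$
Consider $\sum_tS_tf_{s+t}$.

If $0\le s<J$, the terms with $s+t<J$ sum to $-1$ when $s=\ell$ and to $0$ otherwise. The terms with $J\le s+t<2J$ are nonpositive.

If $J\le s<2J$, the terms with $s+t<2J$ sum to at most $-B$. Those with $2J\le s+t<3J$ sum to at most $B$.

In both cases the remaining terms have $t\ge J$. Since $|f_t|\le B$,
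$$\max_s\sum_tS_tf_{s+t}\le B\sum_{t\ge J}S_t,\qquad\text{whereas}\qquad \sum_t\tilde S_tf_t\ge-e_\ell-B\sum_{t\ge J}\tilde S_t .$$
For large $J$ it follows that
$$\lambda:=\frac1T\max_s\sum_tS_tf_{s+t}\;<\;\tilde\lambda:=\frac1{\tilde T}\sum_t\tilde S_tf_t .$$
This inequality is preserved if we subtract the mean of $f$ and multiply by a small positive constant. We may thus assume that $f_i=v_{i+1}-v_i$ for an $n$-periodic $v$ with values in $[0,\frac12]$. Averaging over $s$ then gives $\lambda\ge0$.

*Step 3: If 3) fails, so does 2).* Take the directed cycle $i\to i+1$ modulo $n$, with $d^*=\mathbf 1$ and $k=1/(1+\lambda)$. There is no surplus or deficit, so $v$ is a maximizer in (4), and $m_i=k(1+f_i)$.

Consider an itinerary through locations $i_0,i_1,\dots$, and credit $m_i$ for each ride from $i$. A ride at tenure $t$ earns $k(1+v_{i_{t+1}}-v_{i_t})$. An empty trip earns zero, which is at least $k/2$ less than this expression. Let $u$ be the tenure of the first empty trip, with $S_u=0$ if there is none. The expected credit is at most
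$$k\big(T+\mathbb E\,v_{i_L}-v_{i_0}-S_u/2\big).$$
Unless $L>u$, we have $i_L=i_0+L$. Hence $\mathbb E\,v_{i_L}\le\mathbb E\,v_{i_0+L}+S_u/2$, and the expected credit is at most
$$k\Big(T+\sum_tS_tf_{i_0+t}\Big)\le kT(1+\lambda)=T .$$
Thus $m\cdot h\le X$ for every plan. Lemma 2 gives a network on which the AV-only deployment is optimal with $L$.

Keep these AVs and their rides. Add drivers of type $\tilde L$ who enter at location $0$ at a small rate $\delta$ and always serve. No vehicle travels empty, so every assignment admits this deployment. Profit increases by
$$\delta\,\tilde T\big(k(1+\tilde\lambda)-1\big)+O(\delta^2)>0 .$$
Hence 2) fails.

*Step 4: 3) and 4) are equivalent.* This is the discrete case of [8], and the proof is short. Multiplying $\tilde S=eS$ by $1-\zeta$ shows that $e$ is the unique solution of
$$e_0=1,\qquad e_t+\tilde q_t=\sum_{s<t}e_sq_{t-s}\quad(t\ge1).\tag{6}$$
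Under 4), the probabilities of reaching the partial sum $t$ and continuing satisfy (6). Hence $e\ge0$.

Conversely, suppose $e\ge0$, and stop at the partial sum $t$ with probability $\tilde q_t/(e_t+\tilde q_t)$. By induction and (6), $t$ is reached with probability $e_t+\tilde q_t$. The sum therefore stops at $t$ with probability $\tilde q_t$. ∎

**Corollary 1.** *Say that $L$ replaces $\tilde L$ when the conditions of Theorem 1 hold.*

1. *A fixed shift $\ell$ replaces a fixed shift $\tilde\ell$ if and only if $\ell$ divides $\tilde\ell$.*
2. *Of two different distributions with the same mean, neither replaces the other.*
3. *Memoryless drivers with parameter $\beta$ replace $\tilde L$ if and only if $\tilde S_{t+1}\ge\beta\tilde S_t$ for all $t$.*

*Proof.* The first claim follows from condition 4). For the second, $e\ge0$, $e_0=1$ and $\sum_te_t=1$ force $\tilde S=S$. For the third, $1/S(\zeta)=1-\beta\zeta$. ∎

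## V. The One-Way Guarantee for Flexible Assignment

By Corollary 1, distributions with the same mean cannot be ranked on all networks at once. We therefore compare their worst cases. The upper bound comes from the family studied in [1], [2].

**Definition 2.** A *star-to-complete* matrix has a hub $1$ and leaves $2,\dots,n$, where $n\ge3$. A ride from the hub goes to a uniformly chosen leaf. A ride from a leaf goes to the hub with probability $c\in[\frac1{n-1},1]$, and otherwise to a uniformly chosen other leaf.

The parameter $c$ is called $c_1$ in [2]. Every $c\in(0,1]$ occurs for large enough $n$.

**Lemma 4.** *For a star-to-complete matrix, every driver plan satisfies*
$$(1+c)\sum_{i\ge2}h_i\le\delta\,\big(T+cS(-c)\big).$$
*Equality holds if drivers enter at leaves, always serve at leaves, and always move from the hub to a leaf.*

*Proof.* Let $b_t=\sum_{i\ge2}h_{i,t}$ and $b_{-1}=0$. Since $x_{1,t}\ge cb_{t-1}$ and $\sum_ix_{i,t}=\delta$, we have $b_t+cb_{t-1}\le\delta$. This is an equality for the plans described.

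Put $w_t=\sum_{s\ge0}(-c)^sS_{t+s}$. The series is alternating with nonincreasing terms, so $0\le w_t\le S_t$. Also $S_t=w_t+cw_{t+1}$. Therefore
$$\sum_tS_tb_t=\sum_tw_t(b_t+cb_{t-1})\le\delta\sum_tw_t .$$
Summing $S_t=w_t+cw_{t+1}$ gives $(1+c)\sum_tw_t=T+cw_0$, and $w_0=S(-c)$. ∎

Define the *total rise* of $L$ by
$$\rho=\sum_{t\ge1}(q_{t+1}-q_t)^+\in[0,1].$$
For a unimodal distribution, $\rho=\max_tq_t-q_1$.

**Theorem 2.** *Under flexible assignment,*
$$1-\rho\;\le\;\kappa(L)\;\le\;\min_{0\le c\le1}\big(1-\mathbb E(-c)^L\big)\;\le\;\min\{1,\;2\,\mathbb P(L\text{ is odd})\}.$$

*Proof.* *Step 1: The upper bounds.* Take a star-to-complete matrix with parameter $c$. Let $d_i^*=1$ at the leaves and $d_1^*=\varepsilon\in(0,c(n-1))$. The hub has a surplus and every leaf has a deficit, so the maximizer $v$ is the indicator of the hub. Thus $m_1=0$, and $m_i=k(1+c)$ at the leaves.

For $k=T/(T+cS(-c))$, Lemma 4 gives $m\cdot h\le X$, so Lemma 2 applies. As $\varepsilon\to0$, the empty fraction tends to $c/(1+c)$. Hence
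$$\kappa(L)\le(1+c)S(-c)=1-\mathbb E(-c)^L .$$
The case $c=0$ follows by continuity. The values $c=0$ and $c=1$ give the last inequality.

*Step 2: A consequence of optimality.* Consider an optimal AV-only deployment with demand $d$ and $\eta>0$. Its fleet is $Z=Z(d)$. Use the chain $Q$ of Section III, and put $\Phi=T(1-k)/k$.

Let $V$ be the set of maximizers in (4) for $a=d$, and extend each $v\in V$ by $v(*)=1$. Empty trips start where $v=1$ and end where $v=0$. Therefore
$$(Qv)(i)=(\mathbf Av)_i\quad(i\in\Omega\setminus\{*\}),\qquad (Qv)(*)=0 .\tag{7}$$
In particular, $\mathbf 1+Qv-v$ vanishes at $*$.

Let $o$ be a probability measure on $\Omega$, and let $x=oS(Q)$. Hire drivers according to $\varepsilon o$ as in Lemma 3, and give the remaining rides $a=d-h$ to AVs. For small $\varepsilon>0$, we have $a\ge0$, and every surplus or deficit location of $d$ keeps its status. The maximum in (4) for $a$ is then attained in $V$. By (7) and (5),
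$$Z(a)=Z-\varepsilon\min_{v\in V}x(\mathbf 1+Qv-v)=Z-\varepsilon T-\varepsilon\min_{v\in V}o(Kv-v).$$
Revenue is unchanged, and the drivers cost $\varepsilon T$. Optimality thus gives $\min_{v\in V}o(Kv-v)\le\Phi$ for every $o$. By the minimax theorem for a bilinear function on two polytopes, a single $v\in V$ satisfies
$$Kv\le v+\Phi\quad\text{on }\Omega .\tag{8}$$

*Step 3: The lower bound.* The function $\sigma=\Phi+v-Kv$ is nonnegative, and $\pi\sigma=\Phi$ because $\pi K=\pi$. Hence
$$\Phi\ge\eta\,\sigma(*).$$
To bound $\sigma(*)$, we compare a shift that begins with an empty trip to a shift that begins just after that trip. Put $u_t=(Q^tv)(*)\in[0,1]$. By (7), $u_1=0$. Using (8),
$$(Kv)(*)=\sum_{t\ge1}q_{t+1}u_{t+1}\le\rho+\sum_{t\ge1}q_tu_{t+1}=\rho+(QKv)(*)\le\rho+(Qv)(*)+\Phi=\rho+\Phi .$$
Thus $\sigma(*)\ge1-\rho$, and $\Phi/\eta\ge1-\rho$. ∎

The bounds coincide for two classes of distributions.

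**Corollary 2.** *Under flexible assignment:*

1. *If $q_1\ge q_2\ge\cdots$, as for memoryless drivers, then $\kappa(L)=1$.*
2. *If $q_{2j-1}\le q_{2j}\ge q_{2j+1}$ for all $j\ge1$, then $\kappa(L)=1-\rho=2\,\mathbb P(L\text{ is odd})$.*

*In particular, the lower bound in Theorem 2 is attained for every $\rho\in[0,1]$.*

*Proof.* In the first case $\rho=0$. In the second, $\rho=\sum_j(q_{2j}-q_{2j-1})=1-2\,\mathbb P(L\text{ is odd})$. For the last claim, take $q_1=(1-\rho)/2$ and $q_2=(1+\rho)/2$. ∎

## VI. The One-Way Guarantee for Priority Assignments

The proof of Theorem 2 places a few drivers among the AVs, which a priority assignment may forbid. Here we instead replace the entire part of the AV fleet that makes empty trips.

### A. Replacing AVs by Drivers

Keep the notation of Section III. Since $\pi$ is positive on $\Omega$, every communicating class of $Q$ is closed. Let $\Omega_0$ be the class of $*$, and let $\pi_0$ be $\pi$ conditioned on $\Omega_0$. Put
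$$Z_0=Z\pi(\Omega_0),\qquad \eta_0=\pi_0(*)=W/Z_0\ge\eta .$$

Suppose that $L$ is aperiodic. Then every large integer is a sum of possible values of $L$. Any two states of $\Omega_0$ are joined by arbitrarily long $Q$-paths, so $K$ is irreducible on $\Omega_0$. Let $\tau(j)$ be the expected number of $K$-steps from $j$ to $*$, with $\tau(*)=0$, and let
$$H=\sum_j\nu_j\tau(j)\ge1 .$$
We write $\mathbf 1_*$ for both the indicator of $*$ and the unit mass at $*$.

**Lemma 5.** *If $L$ is aperiodic, the rides in $\Omega_0$ can be served by a driver plan with fleet size $Z_0\,TH/(TH+1)$. Serving the other rides with $Z-Z_0$ AVs gives a deployment that every assignment admits.*

*Proof.* Start the chain $K$ from $\nu$, and let $o(j)$ be the expected number of visits to $j$ before it reaches $*$. Then $o(*)=0$, $o(\Omega_0)=H$ and $o+\mathbf 1_*=\nu+oK$.

For $x=oS(Q)$, identity (5) gives
$$x(I-Q)=\nu-\mathbf 1_*=-\mathbf 1_*(I-Q).$$
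So $x+\mathbf 1_*$ is invariant under $Q$. Its total mass is $TH+1$, and therefore
$$x=(TH+1)\pi_0-\mathbf 1_* .\tag{9}$$
Scale $o$ by $Z_0/(TH+1)$. The plan of Lemma 3 then serves exactly $d_i$ at each location $i\in\Omega_0$ and has the stated fleet size.

The rides in the other classes are balanced, so they need $Z-Z_0$ AVs. Since the classes are closed, no location is visited by both fleets. All priority constraints therefore hold. ∎

It remains to bound $H$. Let
$$\Delta=q_1+\rho=1-\sum_{t\ge1}\min\{q_t,q_{t+1}\}$$
be the total variation distance between $L$ and $L+1$. For a unimodal distribution, $\Delta=\max_tq_t$. Define
$$\kappa_0(L)=\begin{cases}1,&\text{if }S_t^2\le S_{t-1}S_{t+1}\text{ for all }t\ge1,\\[2pt]\max\{(1-\Delta)/2,\ 1-\sqrt{2\Delta}\},&\text{otherwise.}\end{cases}$$
The first case says that the probability of quitting does not increase with tenure. It includes memoryless drivers and their mixtures. If $\kappa_0(L)>0$, then $q_1>0$ or $\Delta<1$, so $L$ is aperiodic.

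**Lemma 6.** *If $\kappa_0(L)>0$, then $1/(H\eta_0)\ge\kappa_0(L)$.*

*Proof.* *Case 1: $S_t^2\le S_{t-1}S_{t+1}$ for all $t\ge1$.* Either $L\equiv1$ or all $S_t$ are positive. Kaluza's theorem [11] states that, for a positive log-convex sequence with $S_0=1$, the coefficients $\gamma_t$ of $1/S(\zeta)$ are nonpositive for $t\ge1$. This conclusion is trivial for $L\equiv1$. Summing $S_t=-\sum_{s=1}^t\gamma_sS_{t-s}$ over $t\ge1$ gives $\sum_{t\ge0}\gamma_t=1/T$.

Hence $o=\sum_t\gamma_t\,xQ^t$, with absolute convergence. Evaluating at $*$ and using (9),
$$0=\frac{(TH+1)\eta_0}{T}-\sum_{t\ge0}\gamma_tQ^t(*,*)\ge\frac{(TH+1)\eta_0}{T}-1 .$$
Thus $H\eta_0\le1$.

*Case 2: All other distributions.* By Kac's formula [10], the mean return time to $*$ under $K$ is $1/\eta_0$. Thus, on $\Omega_0$,
$$(I-K)\tau=\mathbf 1-\mathbf 1_*/\eta_0 .\tag{10}$$
Let $D=Q\tau-\tau$. Since $Q$ and $K$ commute,
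$$(I-K)D=(\mathbf 1_*-Q\mathbf 1_*)/\eta_0 .$$
Hence $D\le KD$ outside $*$. Running the chain $K$ until it reaches $*$ shows that $D\le D(*)=H$ everywhere on $\Omega_0$.

The numbers $U_t=(Q^t\tau)(*)/H$ therefore satisfy $0\le U_{t+1}\le U_t+1$. By (10) and $Q(*,*)=0$,
$$\mathbb E\,U_L=\frac{1/\eta_0-1}{H},\qquad \mathbb E\,U_{L+1}=\frac{H-1}{H}.$$
With $\mu=1/(H\eta_0)$, this gives $\mathbb E[U_{L+1}-U_L]=1-\mu$ and $\mathbb E\,U_L\le\mu$.

For an integer $N\ge1$, let
$$\psi(u)=\int_0^u\big(1-\lfloor s\rfloor/N\big)^+ds\in\big[0,\tfrac{N+1}{2}\big].$$
If $u\ge0$ and $0\le u'\le u+1$, then
$$u'-u\le\psi(u')-\psi(u)+u/N .\tag{11}$$
For $u'\le u$ this holds because $\psi$ is $1$-Lipschitz. For $u'>u$ it follows from $\int_u^{u+1}\lfloor s\rfloor\,ds=u$.

Apply (11) with $u=U_L$ and $u'=U_{L+1}$, and take expectations. By the definition of total variation distance,
$$1-\mu\le\frac{(N+1)\Delta}{2}+\frac\mu N,\qquad\text{so}\qquad \mu\ge\frac{N}{N+1}-\frac{N\Delta}{2}.$$
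The choices $N=1$ and $N=\lfloor\sqrt{2/\Delta}\rfloor$ give the two required bounds. ∎

### B. Bounds and the Aperiodicity Criterion

**Theorem 3.** *Under each priority assignment,*
$$\kappa_0(L)\le\kappa_{\rm pr}(L)\le1 .$$
*In particular, memoryless drivers have $\kappa_{\rm pr}=1$. Moreover, any demand that requires $W>0$ empty AV trips per period can be served by an HV-only deployment with at most $\big(1-\frac{\kappa_0(L)}{T+1}\big)W$ empty trips per period.*

*Proof.* The upper bound follows from Lemma 3 and Theorem 2. If $\kappa_0(L)=0$, the other claims follow from Lemma 3 and its proof. So assume $\kappa_0(L)>0$.

An optimal AV-only deployment costs no more than the deployment of Lemma 5. Hence $k\le TH/(TH+1)$, and Lemma 6 gives
$$\frac{T(1-k)}{k\eta}\ge\frac1{H\eta}\ge\frac1{H\eta_0}\ge\kappa_0(L).$$

For the last claim, use the drivers of Lemma 5 on $\Omega_0$. Serve the other classes with drivers who enter at rates $d_i/T$ and always serve. The rides are unchanged. Since $H\ge1$, the fleet is smaller than $Z$ by
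$$\frac{Z_0}{TH+1}\ge\frac{W}{(T+1)H\eta_0}\ge\frac{\kappa_0(L)\,W}{T+1}.$$
The number of empty trips falls by the same amount. ∎

We can now determine which drivers have a one-way advantage on every network.

**Theorem 4.** *Fix any of the four assignments. The following are equivalent.*

1. *$L$ is aperiodic.*
2. *The one-way guarantee of $L$ is positive.*
3. *At $k=1$, no network has an optimal AV-only deployment that makes empty trips.*

*Proof.* Suppose 1) holds. There are consecutive integers that are sums of $j$ and $j'$ possible values of $L$, respectively. Let $N$ be uniform on $\{j,j'\}$ and independent of the $L_i$, and put $\tilde L=L_1+\dots+L_N$. Then $\tilde L$ takes two consecutive values with positive probability, so $\kappa_0(\tilde L)>0$.

By Theorem 1, an AV-only deployment that is optimal with $L$ is optimal with $\tilde L$. By Theorem 3 and Lemma 3, the guarantee of $L$ is at least $(T/\tilde T)\kappa_0(\tilde L)>0$. This proves 2), and 2) implies 3) by definition.

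Finally, suppose that $g\ge2$ divides every value of $L$. Take the directed cycle on $0,\dots,g-1$ and $k=1$. Let $d^*_i=1$ for $i<g-1$ and $d^*_{g-1}=\frac12$. The only deficit is at $0$ and the only surplus is at $g-1$, so $v_i=i/(g-1)$ is a maximizer in (4). It gives
$$m_{g-1}=0,\qquad m_i=\frac{g}{g-1}\quad(i<g-1).$$
Any $g$ consecutive trips include an empty trip or a ride from $g-1$. Their total credit under $m$ is therefore at most $g$. Each shift consists of whole blocks of $g$ trips, so $m\cdot h\le X$.

By Lemma 2, an AV-only deployment with $\eta=1/(2g)$ is optimal. Hence 3) fails. ∎

## VII. Closed-Form Characterization for Star-to-Complete Networks

We return to the setting for which [2] computes thresholds.

**Assumption 3.** The matrix $\mathbf A$ is star-to-complete, $\theta=\mathbf 1$, and $F$ is uniform on $[0,\bar p]$.

Write $R(d)=\bar p\,d(1-d)$, and define
$$\hat\beta=\frac{T-S(-c)}{T+cS(-c)},\qquad k_1=\frac{1+\hat\beta c}{1+c}=\frac{T}{T+cS(-c)} .$$
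Since $0\le S(-c)\le1$, we have $\hat\beta\in[0,1]$. For memoryless drivers, $\hat\beta=\beta$ and $k_1$ is the threshold of that name in [2].

**Theorem 5.** *Under Assumption 3 and any of the four assignments, the optimal profit and optimal fleet sizes are those of*
$$\begin{aligned}\max_{d_1,d_2\in[0,1],\ X,Z\ge0}\quad&R(d_1)+(n-1)R(d_2)-X-kZ\\ \text{s.t.}\quad&(n-1)d_2\le\frac{X}{1+\hat\beta c}+\frac{Z}{1+c},\\&d_1+(n-1)d_2\le X+Z .\end{aligned}\tag{12}$$
*They therefore depend on $L$ only through $\hat\beta$. If $k\le k_1$, some AV-only deployment is optimal. The converse holds whenever*
$$(n-1)\,c\,\big(1-k(1+c)/\bar p\big)>1 .\tag{13}$$

*Proof.* *Step 1: Program (12) bounds the profit.* Given a deployment, let $d_2$ be its average leaf demand. The first constraint follows from Lemma 4 and from (4) with $v$ the indicator of the hub. The second says that rides do not outnumber vehicles. By concavity of $R$, the objective is at least the deployment's profit.

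*Step 2: Every optimum of (12) is realized.* Let $G=(n-1)d_2$. We claim that $G\ge(X+Z)/(1+c)$. If the first constraint is tight, this follows from $\hat\beta\le1$. Otherwise the second constraint is tight, since the fleet could be reduced if it were not. Strict concavity then gives $d_1=d_2$, so $G=(X+Z)(n-1)/n$. The claim follows from $c\ge1/(n-1)$.

Let every vehicle serve whenever it is at a leaf, and move from the hub to a uniformly chosen leaf. The AVs serve $Z/(1+c)$ leaf rides. Drivers serve $X/(1+c)$ leaf rides if they enter according to the stationary distribution of $\mathbf A$. By Lemma 4, they serve $X/(1+\hat\beta c)$ if they enter uniformly at the leaves. A mixture of these entry patterns gives exactly $G$ leaf rides in total, spread evenly.

The hub then holds $X+Z-G\ge d_1$ vehicles. Loaded and empty vehicles leave it with the same destination distribution, so its riders can be allocated as the assignment requires.

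*Step 3: The threshold.* Replacing $X$ drivers by $X/k_1$ AVs preserves feasibility in (12). It does not increase cost when $k\le k_1$.

Under (13), the best AV-only solution is
$$d_1=\tfrac12,\qquad d_2=\tfrac12\big(1-k(1+c)/\bar p\big),\qquad Z=(1+c)(n-1)d_2,$$
and the second constraint is slack. Replacing a small mass $\varepsilon$ of AVs by $k_1\varepsilon$ drivers is then feasible. It lowers cost when $k>k_1$. ∎

For an example, take the demand pattern used in [2], which has $n=3$ and $c=0.9$, and let $\bar p=5$. Condition (13) holds for all $k\le1$. Table I compares six distributions of mean five, using Theorems 4 and 5 and Corollary 2.

**Table I.** The threshold $k_1$ on the example network, and the guarantee over all networks under flexible assignment.

| Shift length | $k_1$ | $\kappa(L)$ |
|---|---|---|
| Always $5$ | 0.869 | $0$ |
| Memoryless, $\beta=0.8$ | 0.905 | $1$ |
| Uniform on $\{1,\dots,9\}$ | 0.908 | $1$ |
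| Uniform on $\{2,\dots,8\}$ | 0.921 | $6/7$ |
| Uniform on $\{4,5,6\}$ | 0.929 | $2/3$ |
| Uniform on $\{4,6\}$ | 0.963 | $0$ |

The discount that AVs need in order to displace all drivers ranges from about 4% to about 13%, although the wage and the mean shift are the same. Fixed shifts do best on this network because a driver who starts at a leaf usually finishes at the hub. On the five-location cycle of Theorem 4, the same drivers have no advantage at all.

## VIII. Conclusion

In this model, a one-way advantage on every network with empty AV trips requires aperiodic shift lengths, and aperiodicity is also sufficient. Memoryless drivers attain the largest worst-case constant, and unimodal distributions with no large atom come close. At equal wages, one population of drivers can replace another on all networks exactly when its shifts can be chained to reproduce the other's.

We have not determined the guarantee for every distribution, and we do not know whether the bound $1-\rho$ extends to all three priority assignments. The proofs use equal travel times, dispatch that may depend on tenure, and shift lengths that are independent of the route. Drivers who prefer to finish near home violate the last condition and would need a different analysis.

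## References

[1] K. Bimpikis, O. Candogan, and D. Saban, "Spatial pricing in ride-sharing networks," *Operations Research*, vol. 67, no. 3, pp. 744–769, 2019.

[2] Q. Wei, R. Pedarsani, and S. Coogan, "Mixed autonomy in ride-sharing networks," arXiv:1908.11711, 2019.

[3] Q. Wei, J. A. Rodriguez, R. Pedarsani, and S. Coogan, "Ride-sharing networks with mixed autonomy," arXiv:1903.07707, 2019.

[4] S. Benjaafar, Z. Wang, and X. Yang, "The impact of automation on workers when workers are strategic: The case of ride-hailing," *Manufacturing & Service Operations Management*, vol. 27, no. 5, pp. 1571–1586, 2025.

[5] S. Gao, X. Wu, A. Dimakis, and C. Courcoubetis, "The impact of autonomous vehicles on ride-hailing platforms with strategic human drivers," arXiv:2406.19014, 2024.

[6] Z. Lian and G. van Ryzin, "Capturing the benefits of autonomous vehicles in ride hailing: The role of market configuration," *Management Science*, published online 2024, doi:10.1287/mnsc.2020.03112.

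[7] R. C. Grinold and K. T. Marshall, *Manpower Planning Models*. North-Holland, 1977.

[8] H. Rost, "The stopping distributions of a Markov process," *Inventiones Mathematicae*, vol. 14, pp. 1–16, 1971.

[9] D. Blackwell, "Equivalent comparisons of experiments," *Annals of Mathematical Statistics*, vol. 24, no. 2, pp. 265–272, 1953.

[10] M. Kac, "On the notion of recurrence in discrete stochastic processes," *Bulletin of the American Mathematical Society*, vol. 53, pp. 1002–1010, 1947.

[11] T. Kaluza, "Über die Koeffizienten reziproker Potenzreihen," *Mathematische Zeitschrift*, vol. 28, pp. 161–170, 1928.
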